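# A Conditional Near-Exponential Lower Bound for Finding Minimum Cost Flows with Few Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a minimum cost flow problem on an acyclic network, with $m$ arcs and required value $v$, has an optimal flow made up of $k$ paths. We ask how many paths a polynomial algorithm needs in order to produce some optimal flow.

We show that no polynomial algorithm can guarantee $2^{k^{1-\varepsilon}}(\log mv)^{O(1)}$ paths, unless 3-SAT with $n$ clauses can be solved in time $2^{O(n^\alpha)}$ for some $\alpha<1$. Also, the trivial guarantee of $v$ paths cannot be improved to $v^{1-\varepsilon}(k\log m)^{O(1)}$ unless FPT = W[1]. Both statements hold for every fixed $\varepsilon>0$, with zero lower bounds and unit costs, and even if the algorithm is told the amounts carried by the $k$ paths.

When these amounts are given, $k^{k/2+2}$ paths can be attained in polynomial time. Under the first assumption, the best guarantee for that version is therefore $2^{k^{1\pm o(1)}}$.

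The difficulty disappears when every lower bound is at least a fixed fraction of the capacity. In that case $O(k^2\log 2v)$ paths can be found without knowing the amounts.

## Introduction

Zadeh [17] proposed solving Out-of-Kilter problems by removing the lower bounds and then augmenting along paths. He noted that the value $v$ to be sent, which bounds the number of augmentations, is often small. One of his objections to Out-of-Kilter was a network on which it makes 99 augmentations and then undoes all of them, although a single augmentation would have been enough.

This raises the question of whether any efficient method can avoid such waste. If $k$ augmentations, none of them ever undone, are enough to solve a problem, can we find a solution that uses not many more? Equivalently, if some optimal flow is a sum of $k$ paths, can we find an optimal flow that is a sum of few paths?

Our main result, Theorem 3, says that under standard complexity assumptions we cannot. The loss is nearly exponential in $k$, and the bound $v$ is essentially the best available. This happens in the form of the problem that Zadeh recommends, with zero lower bounds and non-negative costs.

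Two algorithms show where the difficulty lies. Theorem 1 gives a quadratic guarantee, up to a logarithmic factor, when lower bounds are comparable to capacities. In particular it applies when the flow is given. The exponential loss thus comes from choosing among the optimal flows. Theorem 2 shows that the lower bound is nearly tight when the path amounts are known.

Most earlier work concerns splitting a given flow into the fewest paths. That problem is strongly NP-hard [15] and APX-hard [10], and it is fixed-parameter tractable in $k$ [11]. Logarithmic approximation ratios are known for restricted networks, and when negative amounts are allowed [2], [7]. The ratio proved for general acyclic networks in [14] is exponential in the length of the numbers. Williams, Reynolds and Mumey [16] introduced the version with a lower and an upper bound on each arc, to which all three of our theorems also apply. Baier, Köhler and Skutella [1] fix the number of paths and approximate the value. Here the value and cost must be exact, and the number of paths is approximated. We know of no published lower bound for these problems that is superpolynomial in $k$.

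Throughout, networks are acyclic, and no arc enters the source $s$ or leaves the sink $t$. Arc $e$ has an integer cost and integer bounds $0\le\ell_e\le c_e$. A *flow* is non-negative and is conserved at all nodes except $s$ and $t$. Its value is written $|f|$. A flow is *optimal* if it has least cost among the flows of integer value $v\ge1$ that satisfy the bounds. It is a *sum of $k$ paths* if $f=\sum_{j=1}^k w_jP_j$, where the $P_j$ are $s$-$t$ paths and the *amounts* $w_j$ are positive reals. Every flow is a sum of at most $m$ paths, and no arc carries more than the value of the flow.

## A Method for Networks with Large Lower Bounds

Suppose that $c_e\le\rho\,\ell_e$ on every arc, where $\rho$ is a positive integer. Delete the arcs of capacity zero. In outline, the method is:

1. Use a linear program to choose an optimal flow $f$ in which little of the value depends on arcs with small flow.
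2. For a geometric sequence of units, find the largest part of $f$ that is a multiple of the unit and leaves one unit spare on each arc it uses.
3. Split the differences of consecutive parts into paths.

The parts in step 2 are computed independently. The spare unit forces each to contain the next.

### Details

We may assume $k$ is known, since we can try $k=1,\dots,m$ and keep the best result. Let
$$\beta=2\rho k,\qquad \theta_i=\beta^i,\qquad H=1+\lfloor\log_\beta v\rfloor,\qquad x^+=\max(x,0).$$

1. Find an optimal flow $f$ and flows $r^1,\dots,r^H$ such that, for all $i$ and $e$,
$$\min(1,\,2\theta_i/\ell_e)\,f_e\le r^i_e\le f_e,\qquad |r^i|\le\theta_{i+1}.\tag{1}$$
2. For $1\le i\le H$, let $g^i$ be a maximum flow for zero lower bounds and capacities $\theta_i\lfloor (f_e-\theta_i)^+/\theta_i\rfloor$. Choose it so that all arc flows are multiples of $\theta_i$.
3. Let $g^0$ be an integer flow of value $v$ and least cost, subject to $\max(\ell_e,g^1_e)\le g^0_e\le c_e$. For $0\le i<H$, split $g^i-g^{i+1}$ into paths by repeatedly removing a path with its full bottleneck amount.

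**Theorem 1:** Suppose the network is acyclic, $c_e\le\rho\ell_e$ for all $e$, and some optimal flow is a sum of $k$ paths. Then the method finds, in polynomial time, an optimal flow that is a sum of at most $4\rho^2k^2(1+\log_{2\rho k}v)$ paths with integer amounts.

**Proof:** Let $\sum_j w_jP_j$ be optimal. Take it as $f$, and take $r^i=\sum_j\min(w_j,2\rho\theta_i)P_j$. Then $|r^i|\le\theta_{i+1}$. If $P_j$ uses $e$, then $w_j\le\rho\ell_e$, so
$$\min(w_j,2\rho\theta_i)\ge w_j\min(1,2\theta_i/\ell_e).$$
Hence (1) is feasible.

Now consider any solution of (1). Since $f_e\ge\ell_e$, we have $r^i_e\ge\min(f_e,2\theta_i)$. The flow $f-r^i$ is therefore at most $(f_e-2\theta_i)^+$ on each arc, and it fits the capacities in step 2. This gives
$$|g^i|\ge v-\theta_{i+1}.\tag{2}$$
The flow $f-g^i$ thus has value at most $\theta_{i+1}$, so it carries at most $\theta_{i+1}$ on each arc. For $1\le i<H$ we obtain
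$$g^i_e\ge(f_e-\theta_{i+1})^+\ge g^{i+1}_e .$$

Also $g^H=0$, because $\theta_H>v$. The flow $f$ satisfies the bounds in step 3, so $g^0$ exists and is optimal for the original problem.

Thus $g^0$ is the sum of the $H$ flows $g^i-g^{i+1}$. Each is a multiple of $\theta_i$ on every arc, and by (2) its value is at most $\theta_{i+2}=\beta^2\theta_i$. It therefore splits into at most $\min(\beta^2,m)$ paths. ■

With $\rho=1$ the method splits a given flow. Taking the better of its output and any splitting into $m$ paths gives an approximation ratio of $O(\sqrt m)$ when $v$ is polynomial in $m$. Rounding capacities at successive scales is a familiar device [5], [10], [14], and the flows $r^i$ are scaled analogues of the covering flows in [7].

## A Method for Known Amounts

We now allow arbitrary lower bounds. Suppose we are told the amounts $w_1,\dots,w_k$ used by some optimal flow, but not its paths. We replace the amounts by small integer vectors that order the subset sums in the same way, an idea related to the preprocessing of Frank and Tardos [6].

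**Theorem 2:** Given an acyclic network and rational amounts $w_1,\dots,w_k$ such that some optimal flow has the form $\sum_j w_jP_j$, one can find in polynomial time an optimal flow that is a sum of at most $k^{k/2+2}$ paths.

**Proof:** If $k^{k/2+2}\ge m$, any optimal flow will do. Otherwise $2^k\le m$.

Compute optimal node numbers. Fix each arc of non-zero modified cost at the bound required by complementary slackness. The optimal flows are now exactly the feasible flows of value $v$.

For $X\subseteq\{1,\dots,k\}$ write $z(X)=\sum_{j\in X}z_j$. List the subsets as $X_1=\emptyset,X_2,\dots$ in non-decreasing order of $w(X)$. The cone
$$\{z\in\mathbb R^k:\ z(X_1)\le z(X_2)\le\cdots\}$$
contains $w$ and lies in the non-negative orthant. By the constructive form of Carathéodory's theorem, we can write $w=\sum_i\mu_iz^i$, with $\mu_i>0$ and at most $k$ vectors $z^i$ on extreme rays. An extreme ray is determined by $k-1$ equations with coefficients $0,\pm1$. By Cramer's rule and Hadamard's inequality, each $z^i$ may be taken to be an integer vector with entries at most $k^{k/2}$.

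For each arc $e$, let $X_e^-$ be the first listed set with $w(X)\ge\ell_e$, and let $X_e^+$ be the last with $w(X)\le c_e$. The set $\{j:e\in P_j\}$ lies between these two in the list. Hence the flow $\sum_jz^i_jP_j$ satisfies
$$z^i(X_e^-)\le g_e\le z^i(X_e^+)\ \text{ for all } e,\qquad |g|=\sum_jz^i_j .$$
These bounds are known integers, so we can compute an integer flow $g^i$ that satisfies them. It is a sum of at most $k^{k/2+1}$ paths.

The flow $\sum_i\mu_ig^i$ has value $v$, and on each arc it lies between $w(X_e^-)\ge\ell_e$ and $w(X_e^+)\le c_e$. It is therefore optimal. ■

## Efficiency of Any Method when Lower Bounds Are Zero

Say that an algorithm *guarantees $G$ paths* if, whenever some optimal flow is a sum of $k$ paths, it returns an optimal flow as a sum of at most $G=G(k,m,v)$ paths.

**Theorem 3:** Fix $0<\varepsilon<1$ and $K\ge1$. Consider acyclic networks in which all lower bounds are 0 and all costs are 1.

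a) If a polynomial algorithm guarantees $v^{1-\varepsilon}(k\log m)^K$ paths, then FPT = W[1].

b) If a polynomial algorithm guarantees $2^{k^{1-\varepsilon}}(\log mv)^K$ paths, then 3-SAT with $n$ clauses can be solved in time $2^{O(n^{1-\varepsilon/12})}$.

Both statements hold even if the algorithm is given the $k$ amounts, and even if these are integers.

The conclusion of b) is stronger than failure of the Exponential Time Hypothesis, so excluding it is a weaker assumption. See [13] for hypotheses of this kind.

The proof has four steps.

1. Encode a hard problem as a graph with labeled arcs. For a yes instance some path uses few labels. For a no instance every path uses very many.
2. Turn each arc into a *gate*. A large amount can cross the gate on one path only if a large flow is assigned to its label.
3. Build *filters* from gates. For a yes instance a filter passes one large amount, and for a no instance it passes only amounts of at most 1. The gates of each level are built from filters of the level below, so the gap multiplies from level to level.
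4. Let all levels borrow from a single set of label flows. Each level then adds only a few paths to the intended solution.

## Quick Review of Labeled Paths

A *table problem* consists of $J$ columns and $p$ tables. Each table has some of the columns and at most $N$ rows. The tables are *consistent* if one row can be chosen from each so that the chosen rows agree on all shared columns. By renaming the entries of each column, we may assume they lie in $\{0,\dots,pN-1\}$.

The next lemma uses the hashing argument of Marx [12] for monotone circuits; see also [8], [9]. We include the proof because the sizes matter.

**Lemma 1:** Given a table problem and a positive integer $R$, let
$$T=4(pN)^3(RJ)^{2J}.$$
In time polynomial in $T$ one can construct an acyclic graph with an entry, an exit, and at most $T$ labeled arcs, such that:

a) if the tables are consistent, some entry-exit path uses exactly $p$ labels;

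b) otherwise, every entry-exit path uses more than $R$ labels.

**Proof:** Let $q=(RJ)^2$, and let $P$ be a prime with $pN\le P\le2pN$. Consider the functions
$$h(x)=((\mu x+\nu)\bmod P)\bmod q,\qquad 0<\mu<P,\quad 0\le\nu<P.$$
Two distinct entries collide under at most a fraction $1/q$ of these functions [3]. Hence, for any set of at most $RJ$ entries, some $h$ is one-to-one on that set.

The labels are the rows, with rows of different tables regarded as distinct. The graph has one section for each $h$, and the sections are placed in series. A section has one branch for each $z\in\{0,\dots,q-1\}^J$, and the branches are placed in parallel. A branch has $p$ stages in series. Stage $i$ has one arc for each row of table $i$ whose entries are mapped by $h$ to the corresponding entries of $z$. The arc is labeled by that row. There are at most $P^2q^JpN\le T$ arcs.

A consistent choice of rows gives a path through every section using only those rows. Conversely, suppose a path uses at most $R$ rows. Choose $h$ one-to-one on their entries. In the section for $h$, the path uses one row from each table. These rows agree on shared columns after hashing, so they agree before hashing. ■

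Delete all arcs and nodes that lie on no entry-exit path. If nothing remains, the tables are inconsistent and we are done. Otherwise call the remaining graph the *skeleton*.

## How a Gate Works

We first convert the skeleton into a *template*. Every template arc has capacity 1. It is *free* if its lower bound is 0 and *fixed* if its lower bound is 1. Each arc is also either *open* or *guarded*. The guarded arcs will later be replaced by filters.

Number the skeleton arcs $1,\dots,T'$ so that the arcs entering any node precede those leaving it. Keep the skeleton nodes. Add nodes $Z_1,\dots,Z_{T'-1}$, and let $Z_0$ be the entry and $Z_{T'}$ the exit.

Replace arc number $i$, say $(x,y)$, by a gate with new nodes $A_i,B_i,C_i,D_i$, an *in-port* $I_i$, an *out-port* $O_i$, and the following arcs.

| Arcs | Kind | Bounds |
|---|---|---|
| $(x,A_i)$, $(D_i,y)$ | open | free |
| $(A_i,B_i)$, $(C_i,D_i)$ | open | fixed |
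| $(B_i,C_i)$, the *bridge* | open | free |
| a second arc $(B_i,C_i)$, the *bypass* | guarded | fixed |
| $(I_i,B_i)$, $(C_i,O_i)$ | guarded | free |
| $(Z_{i-1},A_i)$, $(D_i,Z_i)$, $(Z_{i-1},Z_i)$ | guarded | free |

The gate, its bridge and its ports inherit the label of the skeleton arc. Finally, add a free guarded *spare arc* from the entry to the exit.

The two fixed arcs at $B_i$ cancel, so the bridge carries exactly the flow lent to the gate at $I_i$. If nothing is lent, a path arriving on $(A_i,B_i)$ must take the guarded bypass. If a full unit is lent, the lent flow can take the bypass, and the arriving path can take the open bridge.

Order the template nodes as follows. The entry comes first. Then, for each $i$ in turn, come $I_i,A_i,B_i,C_i,D_i,O_i,Z_i$, followed by the head of skeleton arc $i$ if no later arc enters it. The exit is listed once, at the end. All arcs go forward in this order, and the intervals from $I_i$ to $O_i$ are disjoint.

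## Filters

Fix integers $b\ge2$ and $L\ge1$. A *packet of level $i$* consists of $b$ paths, each of amount $b^{i-1}$. Let $S_j$ be the list of amounts in two packets of each level $1,\dots,j$. It has $2jb$ entries, and their sum is $\sigma_j=2(b+\dots+b^j)$.

The filter $F_0$ is a single arc with bounds 0 and 1. For $j\ge1$, obtain $F_j$ from the template as follows.

1. Multiply the bounds of each open arc by $b^j$.
2. Replace each guarded arc $(x,y)$ by $b$ copies of $F_{j-1}$. Join $x$ to the entry of each copy, and the exit of each copy to $y$. These *lead arcs* have the bounds of $(x,y)$ multiplied by $b^{j-1}$.
3. In the node order, insert each copy as a contiguous block, in its own order, between $x$ and the next template node.
4. If $j\ge2$, add a *stock line*. It joins the entry of $F_j$ to the entry of the first copy, the exit of each copy to the entry of the next, and the exit of the last copy to the exit of $F_j$. It visits all the copies, in the order of step 3. Each of its arcs is fixed at $\sigma_{j-1}$.

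The gates of this template have *level $j$*. The gates and ports of $F_j$ also include those inside the copies. The *inputs* of $F_j$ are its entry and all its in-ports. Its *outputs* are its exit and all its out-ports. No arc of $F_j$ enters an input or leaves an output.

By induction, all arcs go forward in the node order, and we have:

$(*)$ For two different gates of the same level, the intervals from in-port to out-port are disjoint.

**Lemma 2:** Consider arc flows on $F_j$ that satisfy the bounds and are conserved except at the inputs and outputs. Call an arc *heavy* if its flow exceeds 1.

a) At every gate, the flow leaving the in-port, the flow on the bridge, and the flow reaching the out-port are equal.

b) Suppose the tables are inconsistent and the heavy bridges have at most $R$ different labels. Then no path of heavy arcs leads from an input to an output.

**Proof:** Both statements hold for $F_0$. Let $j\ge1$.

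a) By induction, the port flows of each copy cancel. The copy therefore delivers at its exit what it receives at its entry. The stock arcs all carry the same flow, so the two lead arcs of a copy carry equal flows. Each guarded arc thus has a well-defined total flow, which is $b^j$ if the arc is fixed. Conservation at $B_i$ and $C_i$ gives the claim for the gates of level $j$.

b) Suppose such a path meets a copy of $F_{j-1}$. It either starts at an in-port of the copy or arrives at its entry. It either ends at an out-port of the copy or leaves from its exit. So it contains a heavy path from an input of the copy to an output of the copy, contrary to induction.

The path therefore meets no copy and uses only open arcs. No open arc touches a port. Hence the path runs from the entry to the exit, following a skeleton path and crossing the bridge of each gate on it. By Lemma 1 these bridges have more than $R$ labels, a contradiction. ■

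When the tables are consistent, fix a skeleton path $M$ with $p$ labels. Call a gate, at any level and in any copy, *used* if its skeleton arc lies on $M$.

**Lemma 3:** If the tables are consistent, all bounds of $F_j$ can be satisfied by a system of paths consisting of

- entry-exit paths with the amounts in $S_j$, and
- for each used gate, one packet of that gate's level, running from its in-port to its out-port.

They can also be satisfied by such a system together with one more entry-exit path, of amount $b^j$.

**Proof:** This is clear for $F_0$. For $j\ge1$, define three kinds of routes in the template.

- The *main route* follows $M$ along open arcs, crossing the bridges of the used gates.
- The *filler route* visits $Z_0,\dots,Z_{T'}$. It takes $(Z_{i-1},Z_i)$ if gate $i$ is used. Otherwise it takes $Z_{i-1}A_iB_iC_iD_iZ_i$ through the bypass.
- Each used gate has a *loan route* $I_iB_iC_iO_i$ through the bypass.

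These routes are arc-disjoint, avoid the spare arc, and cover every fixed arc.

For the first system, send a packet of level $j$ along each route. For the second, move the packet on the main route to the spare arc, and send one path of amount $b^j$ along the main route. This is possible because the main route has no guarded arc.

Whenever a packet crosses a guarded arc, send one of its $b$ paths through each of the $b$ copies. Send paths with the amounts in $S_{j-1}$ along the stock line, through all the copies. The bounds on open arcs, lead arcs and stock arcs are now satisfied.

Each copy must pass the amounts in $S_{j-1}$, and possibly one more amount $b^{j-1}$. The induction hypothesis routes these, together with the packets for the used gates inside the copy. ■

## A Bad Network for Every Method

Put
$$Q=2b^L,\qquad R=pLQ,$$
and use this $R$ in Lemma 1.

The flow lent to the gates will be supplied by paths that we call *coins*. There are

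- $p$ coins of amount $LQ$;
- $\lfloor L/\tau\rfloor$ coins of amount $(L-\tau)Q$, for each $\tau=1,\dots,L-1$;
- for each level $i=1,\dots,L$, one coin of amount $Q-b^i$, and $b$ coins forming a packet of level $i$.

Let $\Gamma$ be the total amount of the coins.

Take $F_L$. Add nodes $s$ and $o$ at the beginning of its order, and a node $t$ at the end. Add the following arcs.

1. A *feed arc* from $s$ to the entry of $F_L$, and an arc from its exit to $t$. Both are fixed at $\sigma_L+b^L$.
2. An arc $(s,o)$ with bounds 0 and $R$.
3. For each label, a *rail*. This is a path from $o$, through all ports with that label in order, to $t$. Its arcs have bounds 0 and $LQ$.
4. A *bus*. This is a path from $s$, through all ports in order, to $t$. Its arcs are fixed at $\Gamma-R$.

The network is acyclic. The required value is $v=\sigma_L+b^L+\Gamma$. Since the bus is fixed, it moves no net flow between rails, but it allows the coins on a rail to be exchanged for others.

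Let $W$ be the list consisting of $S_L$, the amount $b^L$, and the amounts of the coins. It depends only on $p$, $b$ and $L$, and its sum is $v$. Writing $k$ for its length, we have
$$k\le p+5Lb+L\ln L,\qquad v=O(pL^3b^L).\tag{3}$$

**Lemma 4:**

a) If the tables are consistent, some feasible flow of value $v$ is a sum of $k$ paths with the amounts in $W$.

b) If they are inconsistent, every feasible flow needs at least $b^L$ paths.

**Proof:** a) Use the second system of Lemma 3 in $F_L$, and extend its entry-exit paths to $s$ and $t$. It remains to route the coins so that they supply the packets required at the used gates.

Sweep through the nodes in order. Say that a used gate has a loan *outstanding* between its in-port and its out-port. By $(*)$, at most one loan of each level is outstanding at any time. We maintain the following arrangement for each of the $p$ labels of $M$. If the label has $\tau$ outstanding loans, then:

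- its rail carries one coin of amount $(L-\tau)Q$, or no such coin if $\tau=L$;
- for each of these loans, say of level $i$, its rail also carries the coin $Q-b^i$, and the packet of level $i$ is on its way through the gate.

All other coins are on the bus, and all other rails are empty.

There are always enough coins. At most $L$ loans are outstanding in total, so for $\tau\ge1$ at most $\lfloor L/\tau\rfloor$ labels have exactly $\tau$ of them. For $\tau=0$ there are $p$ coins. The coins belonging to level $i$ are needed by at most one loan.

Initially the $p$ coins of amount $LQ$ pass through $o$ to their rails, and the rest enter the bus. The arrangement changes only at a port of a used gate, and only for the label of that port. The bus and that label's rail both pass through the port, so the required exchange of coins can be made there. After the last port, every coin continues to $t$.

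For each label of $M$, the coins on its rail and in its loans total
$$(L-\tau)Q+\sum_i(Q-b^i)+\sum_ib^i=LQ,$$
where the sums run over the levels of its $\tau$ loans. Thus no rail carries more than $LQ$, and the bus always carries $\Gamma-pLQ=\Gamma-R$. All bounds are satisfied.

b) Take any feasible flow. Let $y_\lambda$ be the flow on the first arc of the rail for label $\lambda$. Then $\sum_\lambda y_\lambda\le R$.

The bus flow cancels at each port. By Lemma 2a, a gate withdraws its bridge flow from its rail at the in-port, and returns the same flow at the later out-port. Hence no arc of the rail carries more than $y_\lambda$, and no bridge with label $\lambda$ carries more than $y_\lambda$. The heavy bridges therefore have at most $R$ labels.

Now write the flow as a sum of paths. A path that uses the feed arc reaches the entry of $F_L$, and then follows arcs of $F_L$ until it first reaches an output. By Lemma 2b it uses an arc that is not heavy, so its amount is at most 1. The feed arc carries at least $b^L$, so there are at least $b^L$ such paths. ■

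### Removing the Lower Bounds

Every arc of this network either is fixed or has lower bound zero. Let $\pi(x)$ be the position of node $x$ in the order. Replace each arc $(x,y)$ by a path of $3(\pi(y)-\pi(x))$ arcs, or one arc fewer if $(x,y)$ is fixed. Give the new arcs the old capacity, lower bound 0, and cost 1.

A flow $f$ of value $v$ now costs
$$3v\,(\pi(t)-\pi(s))-\sum_{e\text{ formerly fixed}}f_e .$$
If the tables are consistent, some such flow saturates all formerly fixed arcs. In that case the optimal flows are exactly the feasible flows of Lemma 4. The paths of the two networks correspond one to one.

The template has at most $12T$ arcs. If $F_j$ has $m_j$ arcs, then $m_j+3\le13Tb\,(m_{j-1}+3)$. The rails and bus add $O(m_L)$ arcs, and subdivision leaves $O(m_L^2)$ arcs in all. The final network therefore has
$$m\le(Tb)^{O(L)}\tag{4}$$
arcs, and it can be built in time $(Tb)^{O(L)}$.

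## Proof of Theorem 3

Given a table problem, build the final network and run the supposed algorithm on it, supplying the list $W$. Stop the algorithm if it exceeds its time bound. Answer "consistent" exactly when it returns fewer than $b^L$ paths whose sum respects the capacities and saturates the formerly fixed arcs.

By Lemma 4, this answer is correct provided that the algorithm's guarantee is less than $b^L$. By (3) and (4), the procedure takes time $(Tb)^{O(L)}$. It remains to choose the table problem and the parameters.

**a)** Deciding whether a graph with $n$ nodes has a clique of size $\kappa$ is W[1]-complete [4]. We may assume $2\le\kappa\le n$. Take $J=\kappa$ columns and one table for each pair of columns. The rows of each table are the ordered pairs of adjacent nodes. The tables are consistent exactly when the clique exists. Here $p=\binom\kappa2$ and $N=n^2$.

Take
$$L=\lceil(2K+2)/\varepsilon\rceil,\qquad b=\kappa^2\lceil\log n\rceil .$$
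Then $L$ is a constant and $T\le n^{O(1)}b^{O(\kappa)}$. By (3) and (4),
$$k=O(b),\qquad \log m=O(\log n+\kappa\log b)=O(b),\qquad v=O(b^{L+1}).$$
The guarantee is therefore
$$O\!\left(b^{(L+1)(1-\varepsilon)+2K}\right)=O(b^{L-1}),$$
which is less than $b^L$ once $n$ exceeds a constant.

The running time is $n^{O(1)}(\kappa\log n)^{O(\kappa)}$. For any $x\ge0$,
$$(\log n)^x\le2^{x^2+(\log\log n)^2}=O(2^{x^2}n).$$
So the time is at most $2^{O(\kappa^2)}n^{O(1)}$, and FPT = W[1].

**b)** Take a 3-SAT formula with $n$ clauses. Give each occurrence of a variable its own copy, and tie the copies together by a cycle of implications. There are now $O(n)$ clauses, and each variable lies in at most three of them.

Divide the clauses evenly into $p=\lceil n^{1/6}\rceil$ blocks. Group the variables according to the set of blocks in which they occur, and make each group a column. Then $J\le p^3$. Each block gives a table, whose rows are the assignments to its variables that satisfy its clauses. The entry in a column is the assignment to that group. The tables are consistent exactly when the formula is satisfiable, and $N=2^{O(n^{5/6})}$.

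Take
$$b=2,\qquad L=\lceil p^{1-\varepsilon/2}\rceil .$$
Then $\log(RJ)=O(p)$, so
$$\log T=O(n^{5/6}+p^4)=O(n^{5/6}).$$
The size of the network and the running time are both at most
$$2^{O(Ln^{5/6})}=2^{O(n^{1-\varepsilon/12})}.$$

By (3), $k=O(p)$. The logarithm of the guarantee is therefore $O(p^{1-\varepsilon}+\log n)$, which is less than $L$ for large $n$. Hence the procedure decides satisfiability in the stated time. ■

## Questions Left Open

Theorem 2 needs the amounts. We do not know whether a guarantee of the form $g(k)(\log mv)^{O(1)}$ can be attained without them, for any function $g$.

Theorem 3 concerns exactly optimal flows, and it uses the costs to enforce the fixed arcs. It makes no claim about maximum flows without costs, or about the number of augmentations when reverse arcs may be used to undo earlier ones.

## References

1. Baier, G., E. Köhler, and M. Skutella, "The k-Splittable Flow Problem," Algorithmica 42 (2005), 231-248.
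2. Cáceres, M., M. Cairo, A. Grigorjew, S. Khan, B. Mumey, R. Rizzi, A. I. Tomescu, and L. Williams, "Width Helps and Hinders Splitting Flows," arXiv:2207.02136.
3. Carter, J. L., and M. N. Wegman, "Universal Classes of Hash Functions," J. Comput. System Sci. 18 (1979), 143-154.
4. Downey, R. G., and M. R. Fellows, "Fixed-Parameter Tractability and Completeness II: On Completeness for W[1]," Theoret. Comput. Sci. 141 (1995), 109-131.
5. Edmonds, J., and R. M. Karp, "Theoretical Improvements in Algorithmic Efficiency for Network Flow Problems," J. ACM 19 (1972), 248-264.
6. Frank, A., and É. Tardos, "An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization," Combinatorica 7 (1987), 49-65.
7. Grigorjew, A., W. Jiamjitrak, B. Mumey, and A. I. Tomescu, "Parameterised Approximation and Complexity of Minimum Flow Decompositions," arXiv:2409.20278.
8. Guruswami, V., B. Lin, X. Ren, and X. Zheng, "On the Approximability of Parameterized Minimum Monotone Satisfying Assignment," arXiv:2607.06852.
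9. Guruswami, V., and X. Ren, "Almost Optimal FPT Inapproximability for k-SetCover," arXiv:2609.19685.
10. Hartman, T., A. Hassidim, H. Kaplan, D. Raz, and M. Segalov, "How to Split a Flow?" Proc. IEEE INFOCOM (2012), 828-836.
11. Kloster, K., et al., "A Practical FPT Algorithm for Flow Decomposition and Transcript Assembly," Proc. ALENEX (2018), 75-86.
12. Marx, D., "Completely Inapproximable Monotone and Antimonotone Parameterized Problems," J. Comput. System Sci. 79 (2013), 144-151.
13. MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch, "ETH is Dead, Long Live SH," arXiv:2611.02650.
14. Mumey, B., S. Shahmohammadi, K. McManus, and S. Yaw, "Parity Balancing Path Flow Decomposition and Routing," Proc. IEEE Globecom Workshops (2015).
15. Vatinlen, B., F. Chauvet, P. Chrétienne, and P. Mahey, "Simple Bounds and Greedy Algorithms for Decomposing a Flow into a Minimal Set of Paths," European J. Oper. Res. 185 (2008), 1390-1401.
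16. Williams, L., G. Reynolds, and B. Mumey, "RNA Transcript Assembly Using Inexact Flows," Proc. IEEE BIBM (2019), 1907-1914.
17. Zadeh, N., "A Simple Alternative to the Out-of-Kilter Algorithm," Technical Report No. 35, Department of Operations Research, Stanford University (1979).
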